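# Stoker's Problem Without Convexity: Dihedral Angles Determine Almost Every Genus-0 Triangle Mesh up to Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stoker conjectured that the dihedral angles of a convex polyhedron determine its face angles, and this is now a theorem. We prove that for almost every polyhedron convexity is unnecessary. Let $P$ be a generic genus-0 polyhedron of any 3-connected type, possibly non-convex or self-intersecting. Every nondegenerate polyhedron of the same type with the same dihedral angles has, after an orthogonal transformation, its faces parallel to those of $P$.

For triangle meshes, signs and labels are unnecessary too. The unordered list of unsigned dihedral angles of a generic genus-0 mesh determines its connectivity and, up to similarity, its vertices. Uniqueness holds among all closed oriented meshes without zero-area faces, and it is stable under small errors. Consequently, the angles of a fundamental forms graph and one number for scale identify a generic point cloud, however the mesh was chosen.

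## Introduction

A graph built on a point cloud for geometric learning should be sparse and local, and its features should determine the cloud. SCHull (Wang et al. 2025) obtains the last property from the rigidity of convex polyhedra. To reach a convex polyhedron it projects the cloud to a sphere, which can separate nearby points. The fundamental forms graph (FFG) of (Anonymous) allows any genus-0 mesh on the original points, so the mesh can be chosen for locality. It stores both discrete fundamental forms, namely a length and a dihedral angle on every edge.

This raises the question of what survives when convexity is given up. The lengths of a generic genus-0 mesh on five or more vertices never determine it (Hendrickson 1992). For the angles, the question is Stoker's problem (Stoker 1968), which has been solved for convex polyhedra (Wang and Xie 2022). For non-convex meshes, the uniqueness previously known to us is local and requires the connectivity to be given (Amenta and Rojas 2018).

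We prove global uniqueness for generic genus-0 polyhedra (Theorem 0.1). For generic genus-0 triangle meshes we recover everything except position and scale from a multiset of $3n-6$ unsigned angles (Theorem 0.2). Thus the second fundamental form determines the first up to scale, and it determines the graph as well.

The proof studies the variety of all attainable angle vectors. Its normal space at a general point consists of the possible edge lengths, suitably weighted. Lengths and angles together give a matrix whose kernel consists of the face normals. Finally, the coordinate sign changes that preserve the variety form the cycle space of the graph, which reveals the connectivity.

## Background

This section fixes notation and states the results that we use.

**Definition 0.1.** *(Polyhedron)* Let $G=(V,E)$ be a 3-connected planar graph with face set $F$, and let $m=|E|$. A *polyhedron of type $G$* is a pair $P=(x,N)$ of points $x_v\in\mathbb R^3$ and unit vectors $N_f\in\mathbb R^3$ such that $N_f\cdot x_v$ is the same for all vertices $v$ of $f$. We always require it to be nondegenerate:

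(i) any three vertices of a face are affinely independent;

(ii) the normals of any three faces at a vertex are linearly independent.

Faces may be non-convex, the surface may cross itself, and each normal may point either way. We also write $N$ for the $|F|\times3$ matrix with rows $N_f$, which has rank 3 by (ii). For the edge $e$ between faces $f$ and $f'$, put
$$c_e=N_f\cdot N_{f'},\qquad \alpha_e=\arccos|c_e|.$$
We call $\alpha_e$ the *unsigned dihedral angle*. It depends only on the two planes.

**Triangle Meshes** A *closed mesh* is a triangulation of a closed, connected, oriented surface, with vertices placed in $\mathbb R^3$ so that no face has zero area. Its angles $\alpha_e$ are defined in the same way. Condition (ii) is not required.

**Edge Weights** Draw $G$ on an oriented sphere. If $e$ runs from $u$ to $v$, with $f$ on its left and $f'$ on its right, then
$$x_v-x_u=w_e\,N_f\times N_{f'}\tag{1}$$
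for a unique $w_e\ne0$, which does not depend on the direction of $e$. Convex polytopes will carry outward normals and be reflected, if necessary, to match the orientation. For them $w_e=l_e/\sqrt{1-c_e^2}>0$, where $l_e$ is the edge length.

For edge vectors $\omega$ and $c$, define the symmetric $F\times F$ matrix $M(\omega,c)$ by
$$M_{ff'}=\omega_e\ \text{ if } f\ne f' \text{ share the edge } e,\qquad M_{ff}=-\sum_{e\in f}\omega_ec_e,$$
with all other entries zero.

**Results Used**

- **(R1)** Every 3-connected planar graph is the graph of a convex polytope (Steinitz and Rademacher 1934). Convex polytopes satisfy (i) and (ii).
- **(R2)** A bijection between the edges of two 3-connected graphs that preserves cycles in both directions is induced by an isomorphism. The faces of a 3-connected planar graph are determined by the graph (Whitney 1932).
- **(R3)** For a convex polytope, $M(w,c)$ is the Hessian of the volume in the support numbers. It has corank 3 and exactly one positive eigenvalue (Lovász 2001; Izmestiev 2010, Theorem A.10).
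- **(R4)** A dominant morphism from a smooth complex variety is a submersion at every point lying over some dense Zariski-open subset of the smooth locus of the target (Hartshorne 1977, III.10.7).

## Dihedral Angle Rigidity

**Theorem 0.1.** *(Generic Stoker Theorem)* For each $G$, the polyhedra of type $G$ form a manifold with a closed algebraic subset of measure zero, whose complement we call *generic*, such that the following holds. Let $P$ be generic of type $G$, let $P'$ be a polyhedron of type $G'$, and let $\sigma:E\to E'$ be a bijection preserving unsigned dihedral angles. Assume one of the following:

(a) $G'=G$ and $\sigma$ is the identity;

(b) $P'$ is also generic;

(c) $G$ is a triangulation.

Then $\sigma$ is induced by an isomorphism $G\to G'$, and there is $A\in O(3)$ with $N'_{\sigma f}=\pm AN_f$ for every face $f$. In particular, corresponding faces and edges of $AP$ and $P'$ are parallel.

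**Theorem 0.2.** *(Unlabeled Angles Determine the Mesh)* For each $n\ge4$ there is a proper algebraic subset $\mathcal N_n\subset(\mathbb R^3)^n$ with the following property. Let $X\notin\mathcal N_n$, and let $T$ be any triangulated sphere on the points of $X$. If a closed mesh $(T',X')$ of any genus has the same multiset of unsigned dihedral angles as $(T,X)$, then a similarity of $\mathbb R^3$ carries $(T',X')$ onto $(T,X)$.

Moreover, there are $\delta,C>0$, depending on $(T,X)$, such that the following holds. If the two sorted angle lists have equal length and differ entrywise by at most $\eta<\delta$, then $T'\cong T$, and after a similarity corresponding vertices are within $C\eta$ of each other.

### The Realization Space

Let $\mathcal R$ be the complex variety given by Definition 0.1, with $\mathbb C^3$ and the bilinear dot product in place of $\mathbb R^3$. Its real points are the polyhedra of type $G$. The functions $c_e$ and $w_e$ are regular on $\mathcal R$. A statement holds for *general* points if it holds on a dense Zariski-open set.

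**Lemma 0.1.** *(Irreducibility)* The variety $\mathcal R$ is smooth and irreducible of dimension $m+6$. Convex polytopes are Zariski dense in it.

*Proof.* First consider configurations of points and planes without a choice of unit normals. We use Steinitz's ordering argument. The vertex–face incidence graph is planar and bipartite, so each of its subgraphs has a node of degree at most 3. We can therefore order $V\cup F$ so that each element is incident with $j\le3$ earlier ones.

Place the elements in this order, imposing (i) and (ii) on sets of at most three placed elements. At each step the new point or plane ranges over an open subset of an affine or projective space of dimension $3-j$. So each partial configuration space is open in a fiber bundle over the previous one, and it is nonempty by (R1). The final space $\mathcal R_0$ is smooth and irreducible, of dimension
$$3(|V|+|F|)-2m=m+6.$$

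The variety $\mathcal R$ is an unbranched covering, with group $\{\pm1\}^F$, of the open part of $\mathcal R_0$ where every normal $n$ has $n\cdot n\neq0$. We must show that it is connected. Choose a convex polytope with no two faces parallel; a general projective image of any convex polytope has this property. Linear maps of space replace its normals $n_f$ by $An_f$, with $A\in GL_3(\mathbb C)$. The polynomials $(An_f)\cdot(An_f)$ in the entries of $A$ are pairwise non-proportional irreducible quadrics. A small loop around a general zero of one of them reverses that unit normal and no other. Hence the covering is connected.

Convex polytopes form a nonempty open subset of the real points of this smooth irreducible variety, so they are Zariski dense. □

It follows that the real points of a proper subvariety of $\mathcal R$ have measure zero.

**Definition 0.2.** *(Angle Variety)* The *angle variety* $Y=Y_G\subset\mathbb C^E$ is the Zariski closure of $c(\mathcal R)$. For $P\in\mathcal R$, with $c=c(P)$, put
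$$S(P)=\{\omega\in\mathbb C^E: M(\omega,c)N=0\},$$
$$\Omega(P)=\Big\{\omega\in\mathbb C^E:\sum_e\omega_e\dot c_e=0\text{ for every tangent vector to }\mathcal R\text{ at }P\Big\}.$$

The variety $Y$ is irreducible. By (R4) it has a smooth dense open subset $Y^\circ\subset c(\mathcal R)$ such that
$$\Omega(P)=(T_{c(P)}Y)^\perp\qquad\text{whenever } c(P)\in Y^\circ.\tag{2}$$
For such $P$, the space $\Omega(P)$ depends only on $c(P)$. We will shrink $Y^\circ$ as needed.

**Lemma 0.2.** *(Linear Identities)* Let $P\in\mathcal R$.

(a) We have $w\in S(P)$. The arrays $y\in(\mathbb C^3)^V$ for which $N_f\cdot y_v$ is constant on each face form a space of dimension $\dim S(P)+3$. If $G$ is a triangulation, then $S(P)=\mathbb Cw$.

(b) $S(P)\subset\Omega(P)$.

(c) $N^\top M(\omega,c)N=0$ for every $\omega\in\Omega(P)$.

(d) If a symmetric bilinear form $B$ satisfies $B(N_f,N_{f'})=0$ whenever $f$ and $f'$ are equal or adjacent, then $B=0$.

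*Proof.* Write $M=M(\omega,c)$. Row $f$ of $MN$ is
$$(MN)_f=\sum_{e\in f}\omega_e(N_{f'}-c_eN_f),$$
where $f'$ is the other face at $e$. This vector is orthogonal to $N_f$.

(a) The row vanishes exactly when its cross product with $N_f$ does. That says that the vectors $\omega_eN_f\times N_{f'}$ sum to zero around $f$. Face boundaries generate all cycles, so $\omega\in S(P)$ exactly when there is an array $y$ with $y_v-y_u=\omega_eN_f\times N_{f'}$ on every edge. These are precisely the arrays in the statement, and $\omega$ determines $y$ up to translation. The only linear relation among the three edge vectors of a triangle is that they sum to zero. So for a triangulation $\omega_e/w_e$ is constant on each face, and hence everywhere.

(b) Since $\dot N_f\cdot N_f=0$, every tangent vector satisfies
$$\sum_e\omega_e\dot c_e=\sum_f\dot N_f\cdot(MN)_f.\tag{3}$$
The right side vanishes for $\omega\in S(P)$. For $\omega=w$ this is the Schläfli formula.

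(c) Linear maps of space give tangent vectors with $\dot N_f=AN_f-(N_f\cdot AN_f)N_f$, for any matrix $A$. By (3), $\sum_f(AN_f)\cdot(MN)_f=0$ for all $A$. This is the claim.

(d) By (ii), $N_f$ and the normals of its neighbors span $\mathbb C^3$. So $B(N_f,\cdot)=0$ for all $f$, and $B=0$. □

### Recovering the Normals

The next proposition is the generic case of the infinitesimal Stoker theorem (Mazzeo and Montcouquiol 2011), in dual form. Winter (2026) gave a polyhedral proof of that theorem, also drawing on (R3). We include a direct argument.

**Proposition 0.1.** *(Normal Space)* For general $P\in\mathcal R$, we have $\Omega(P)=S(P)$, and $M(w,c)$ has corank 3.

*Proof.* The corank is always at least 3. By (R3) it equals 3 at convex polytopes, and hence at general points.

For the first claim it suffices to treat a Zariski-dense set of points, because $\dim\Omega$ and $\dim S$ are constant on a dense open set. Let $P$ be convex, with $c(P)\in Y^\circ$ and with no two edges of a face parallel. The last condition is Zariski open, and it holds for a general projective image of any convex polytope. So these $P$ are dense. Put $M=M(w(P),c(P))$.

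Near $P$ the real fiber of $c$ is a manifold, whose tangent space is the real kernel of $dc$. Let $P(t)$ be a smooth curve in it with $P(0)=P$. By (2), $w(P)\in\Omega(P)=\Omega(P(t))$. Lemma 0.2(c) then gives $N(t)^\top MN(t)=0$. Since $MN=0$, we get
$$(N(t)-N)^\top M(N(t)-N)=0,\qquad\text{and so}\qquad \dot N^\top M\dot N=0.$$
By (R3), the form induced by $M$ on $\mathbb R^F/\ker M$ is nondegenerate with one positive direction. Its totally isotropic subspaces therefore have dimension at most 1. As $\ker M$ is spanned by the columns of $N$, we obtain
$$\dot N_f=AN_f+s_fb$$
for some matrix $A$, vector $b$ and scalars $s_f$.

We claim that $\dot N_f$ is a linear function of $N_f$. We may assume $b\ne0$. Put $\beta_f=b\cdot N_f$, and let $B$ be the form with matrix $A+A^\top$. For equal or adjacent faces, $N_f\cdot N_{f'}$ is constant along the curve, so
$$B(N_f,N_{f'})+s_f\beta_{f'}+s_{f'}\beta_f=0.\tag{4}$$

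Fix $f$ with $\beta_f\ne0$. For each neighbor $f'$, the vector $d=\beta_{f'}N_f-\beta_fN_{f'}$ lies in the plane $b^\perp$. Expanding $B(d,d)$ by (4) gives zero. Also $N_f\times d$ is nonzero and parallel to the common edge of $f$ and $f'$. So the vectors $d$ give at least three distinct directions in $b^\perp$, and $B$ vanishes on that plane. Hence, for some vector $a$,
$$B(y,z)=(a\cdot y)(b\cdot z)+(a\cdot z)(b\cdot y).$$

With $s'_f=s_f+a\cdot N_f$, equation (4) becomes $s'_f\beta_{f'}+s'_{f'}\beta_f=0$ for all equal or adjacent faces. If $\beta_f\ne0$, taking $f'=f$ gives $s'_f=0$. If $\beta_f=0$, then by (ii) some neighbor has $\beta_{f'}\ne0$, and again $s'_f=0$. So $s_f=-a\cdot N_f$ for all $f$, which proves the claim.

Thus $\dot N_f=A'N_f$ for a matrix $A'$, which is skew-symmetric by Lemma 0.2(d). After subtracting an infinitesimal rotation we have $\dot N=0$, and $\dot x$ is one of the arrays in Lemma 0.2(a). Therefore $\dim\ker dc\le\dim S(P)+6$, and
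$$\dim\Omega(P)=m-(m+6-\dim\ker dc)\le\dim S(P).$$
Lemma 0.2(b) gives equality. □

Since $0\ne w\in\Omega$, we always have $\dim Y\le m-1$. For triangulations, Lemma 0.2(a) and Proposition 0.1 give $\dim Y=m-1$.

Let $U\subset\mathcal R$ be a dense open set on which Proposition 0.1 holds. We shrink $Y^\circ$ so that $U$ is dense in every fiber over $Y^\circ$. This is possible because these fibers have pure dimension $\dim\mathcal R-\dim Y$, while the general fiber of the smaller variety $\mathcal R\setminus U$ has lower dimension or is empty.

**Proposition 0.2.** *(Labeled Uniqueness)* If $P,Q\in\mathcal R$ and $c(P)=c(Q)\in Y^\circ$, then their normals have the same Gram matrix. If both are real, their normals differ by an element of $O(3)$.

*Proof.* Suppose first that $P,Q\in U$. By (2) and Proposition 0.1,
$$w(P)\in S(P)=\Omega(P)=\Omega(Q)=S(Q).$$
So the columns of $N(Q)$ lie in the kernel of $M(w(P),c(P))$, which is spanned by the columns of $N(P)$. Hence $N_f(Q)=AN_f(P)$ for some matrix $A$. Lemma 0.2(d), applied to $A^\top A-I$, shows that $A$ is orthogonal.

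The Gram matrix is therefore constant on a dense subset of the fiber, and so on the whole fiber. Real configurations with equal Gram matrices are orthogonally equivalent. □

### Removing Signs and Labels

Let $\varepsilon\in\{\pm1\}^E$ act on $\mathbb C^E$ coordinatewise. Call $\varepsilon$ *even* if each vertex meets an even number of edges with $\varepsilon_e=-1$. The even vectors form the cycle space of $G$.

**Proposition 0.3.** *(Sign Symmetries)* We have $\varepsilon Y=Y$ if and only if $\varepsilon$ is even. In that case, reversing a suitable set of normals changes $c$ to $\varepsilon c$.

*Proof.* An even edge set is a sum modulo 2 of face boundaries. Reversing the normals of those faces is an automorphism of $\mathcal R$ that changes $c$ to $\varepsilon c$.

Conversely, suppose $\varepsilon Y=Y$. For general $P$, both $c(P)$ and $\varepsilon c(P)$ lie in $Y^\circ$. Choose $Q\in U$ with $c(Q)=\varepsilon c(P)$. By (2),
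$$\varepsilon w(P)\in\varepsilon\,\Omega(P)=\Omega(Q)=S(Q).$$
So the matrix $M^\varepsilon=M(\varepsilon w(P),\varepsilon c(P))$ annihilates $N(Q)$ and has corank at least 3. This is a closed condition, so it holds for all $P\in\mathcal R$. Note that $M^\varepsilon$ is $M(w,c)$ with its off-diagonal entries multiplied by the signs $\varepsilon_e$.

Assume that $\prod_{e\ni v}\varepsilon_e=-1$ for some vertex $v$. We construct a convex polytope for which $M^\varepsilon$ has corank at most 1, which is a contradiction.

*Sending $v$ to infinity.* Take a convex polytope of type $G$ with $v$ at the origin and all other vertices in $\{z_3>0\}$. For $t>0$ apply the projective map
$$\pi_t(z)=\frac{(z_1,z_2,1)}{z_3+t}.$$
The image is convex and of type $G$. A face inequality $a\cdot z\le h$ becomes one with outward normal proportional to $(a_1,a_2,-h-ta_3)$. Let $F_0$ be the set of faces at $v$, for which $h=0$. Let $F_1$ be the set of other faces, for which $h>0$. As $t\to0$, the following hold.

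- The normals of $F_0$ tend to the horizontal edge normals of a convex $k$-gon, the section at $z_3=1$ of the cone at $v$. Denote its exterior angles by $\theta_1,\dots,\theta_k$.
- The normals of $F_1$ tend to vectors with negative third coordinate.
- For an edge not at $v$, the endpoints have distinct finite limits, and the two limiting face planes are distinct and intersect. So $w_e$ has a finite positive limit.
- Since $\pi_t(v)=(0,0,1/t)$, the $i$-th edge at $v$ satisfies $tw_i\to1/\sin\theta_i$.

Multiply the rows of $M^\varepsilon$ indexed by $F_0$ by $t$. The resulting matrix converges to a block triangular matrix
$$\begin{pmatrix}K&0\\ *&D\end{pmatrix},$$
with diagonal blocks indexed by $F_0$ and $F_1$.

*The block $K$ is invertible.* A kernel vector $\xi$, indexed modulo $k$, satisfies
$$\frac{\varepsilon_i\xi_{i+1}}{\sin\theta_i}+\frac{\varepsilon_{i-1}\xi_{i-1}}{\sin\theta_{i-1}}=(\cot\theta_i+\cot\theta_{i-1})\,\xi_i.$$
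Choose signs $\tau_i$, for $i\in\mathbb Z$, with $\tau_{i+1}=\varepsilon_i\tau_i$. The sequence $\tau_i\xi_i$ satisfies the same recurrence with all signs positive, and it changes sign under $i\mapsto i+k$. The solutions of that recurrence form a two-dimensional space. This space is spanned by the two coordinates of the polygon's normals, which are $k$-periodic. Hence $\xi=0$.

*The block $D$ has corank at most 1.* Let $u_f$ be minus the third coordinate of the limiting normal of $f$. Then $u>0$ on $F_1$ and $u=0$ on $F_0$. For $f\in F_1$, the identity $M(w,c)N=0$ gives in the limit
$$D_{ff}u_f=-\sum_{f'}w_eu_{f'},$$
summed over the neighbors $f'\in F_1$ of $f$. Therefore
$$-\xi^\top D\xi=\sum_{e}w_eu_fu_{f'}\Big(\frac{\xi_f}{u_f}-\varepsilon_e\frac{\xi_{f'}}{u_{f'}}\Big)^2,$$
summed over edges with both faces $f,f'$ in $F_1$. The faces in $F_1$ are connected under adjacency, because they correspond to the vertices of the dual polytope lying off one facet. So a kernel vector of $D$ is determined by one entry.

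The limiting matrix thus has corank at most 1, and so does $M^\varepsilon$ for small $t>0$. □

*Proof of Theorem 0.1.* Let $\mathcal Y$ be the finite family of subvarieties of $\mathbb C^E$ obtained from the varieties $Y_{G'}$, over all types $G'$ with $m$ edges, by identifying edge sets and changing signs. Call $P$ generic if $c(P)\in Y^\circ$ and every member of $\mathcal Y$ that contains $c(P)$ contains $Y$. This excludes a proper subvariety of $\mathcal R$.

Identify $E'$ with $E$ by $\sigma$, and write $Y'=Y_{G'}$. Then $c(P)=\varepsilon c(P')$ for some $\varepsilon$, so $Y\subset\varepsilon Y'$. In each case equality holds:

- in (a), the two irreducible varieties have the same dimension;
- in (b), the reverse inclusion follows by symmetry;
- in (c), $\dim Y=m-1\ge\dim Y'$.

Sign changes commute, so $Y$ and $Y'$ are preserved by the same sign changes. By Proposition 0.3, $G$ and $G'$ have the same cycle space. They therefore have the same cycles, which are its minimal nonempty members. By (R2), $\sigma$ is induced by an isomorphism preserving faces, and we identify $G'$ with $G$.

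Now $\varepsilon Y=Y$. By Proposition 0.3 we may reverse normals of $P'$ so that $c(P')=c(P)$. Proposition 0.2 completes the proof. □

*Proof of Theorem 0.2.* Here $m=3n-6$. We first dispose of competitors that are not polyhedra in the sense of Definition 0.1.

A closed mesh of genus $g\geq1$ with $m$ edges has $n-2g$ vertices. A genus-0 mesh that violates (ii) has its vertices in a proper algebraic subset of $\mathbb R^{3n}$, by (R1). In both cases the placements form a semialgebraic set of dimension at most $3n-1$. The 7-dimensional similarity group acts on this set with finite stabilizers and preserves the angles. So the cosine vectors of all these meshes, with all orderings and signs, lie in an algebraic set $Z$ of dimension at most $3n-8=m-2$. As $\dim Y_T=m-1$, the set $Z$ does not contain $Y_T$.

The projection from $\mathcal R$ to the vertex coordinates is finite-to-one, and there are finitely many $T$. Hence there is a proper algebraic set $\mathcal N_n$ such that, for $X\notin\mathcal N_n$, every $(T,X)$ defines a generic polyhedron $P$ with $c(P)\notin Z$.

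It suffices to prove the quantitative statement, which includes the case $\eta=0$. Write $Y=Y_T$, and let $P'$ be the competitor. After matching edges and choosing signs $\varepsilon$, we have $\|c(P)-\varepsilon c(P')\|_\infty\le\eta$. The point $c(P)$ has positive distance from $Z$ and from every member of $\mathcal Y$ other than $Y$. So, for small $\delta$, the mesh $P'$ is a polyhedron and $\varepsilon Y_{T'}=Y$. As in the previous proof, we may relabel $P'$ and reverse normals so that it has type $T$ and $\|c(P')-c(P)\|_\infty\le\eta$.

Near $c(P)$ the real points of $Y$ form a manifold contained in $Y^\circ$, and $c$ is a submersion to this manifold at $P$. A smooth local section through $P$ gives a real polyhedron $Q$ within distance $C\eta$ of $P$, with $c(Q)=c(P')$. By Proposition 0.2, $P'$ and $Q$ have the same normals after an orthogonal transformation. By Lemma 0.2(a), their weights $w$ are proportional. By (1), they are similar. □

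## Graph Construction

A *constructor* is any rule that assigns to each $n$-point cloud a triangulated sphere on its points. The template assignment of (Anonymous) is one example, whether it is solved exactly or approximately. With $m=3n-6$, define
$$\Psi(X)=\sum_{e}\big(l_e,\ \cos^2\alpha_e,\ \cos^4\alpha_e,\ \dots,\ \cos^{2m}\alpha_e\big)\in\mathbb R^{3n-5}.$$
This is a single sum over edges, with no exchange of information between nodes.

**Corollary 0.1.** *(Complete Invariant)* Fix any constructor. Let $X\notin\mathcal N_n$, and let $X'$ be any $n$-point cloud whose mesh has no zero-area face. If $\Psi(X)=\Psi(X')$, then $X$ and $X'$ agree up to relabeling and $E(3)$. The converse holds if the constructor is equivariant.

*Proof.* The first $m$ power sums determine the multiset of the numbers $\cos^2\alpha_e$. By Theorem 0.2 the two meshes are similar. Their total edge lengths agree, so the similarity is an isometry. The converse is immediate. □

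The exceptional set does not depend on the constructor, so the mesh may be chosen purely for locality. Let $r(X)$ be the smallest cutoff at which the radius graph of $X$ is connected. Every connected graph on $X$ has an edge of length at least $r(X)$.

**Corollary 0.2.** *(A Local Constructor)* There is a constructor whose meshes have maximum degree at most 6 and all edges of length at most $9r(X)$. It is equivariant on clouds whose points have distinct distances from the centroid, and Corollary 0.1 applies to it.

*Proof.* The cube of a connected graph has a Hamiltonian path (Sekanina 1960). So the points can be ordered with $\|x_{i+1}-x_i\|\le3r(X)$. Join $x_i$ and $x_j$ when $0<|i-j|\le3$. This is the triangulated sphere obtained from a tetrahedron by repeatedly stacking $x_i$ on the face $x_{i-3}x_{i-2}x_{i-1}$. The bounds follow. Ranking the points by distance from the centroid, and taking the lexicographically first admissible order, makes the choice equivariant when there are no ties. □

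## Graph Construction Properties

**Genericity is necessary.** Subdivide one face of a tetrahedron at an interior point. Moving that point within the face changes the mesh but none of its angles.

**Parallelism is the right conclusion.** When faces are not triangles, similarity can fail generically. The faces of a polyhedron whose vertices all have degree 3 can be translated independently without changing any angle.

**The count is nearly minimal.** Generic clouds have $3n-6$ degrees of freedom modulo $E(3)$. By invariance of domain, an invariant that is continuous and separating on an open set of clouds needs at least that many outputs. The map $\Psi$ uses one more.

## Characterization of Prior Approaches

**Convex Polyhedra** Mazzeo and Montcouquiol (2011) proved Stoker's conjecture to first order, and Wang and Xie (2022) proved it globally. Short polyhedral proofs followed (Winter 2026; arXiv:2612.37511). The global theorem needs no genericity but assumes that both polyhedra are convex and that their combinatorial correspondence is given. Theorem 0.1 assumes genericity and requires neither polyhedron to be convex.

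**Non-Convex Polyhedra** The closest result is that of Amenta and Rojas (2018), who show that dihedral angles determine a triangle mesh locally, almost everywhere. Local uniqueness leaves open the existence of distant solutions, and for edge lengths such solutions do exist. Cho and Kim (2023) prove uniqueness for classes of non-convex polyhedra from lengths and angles together. Signed dihedral constraints on spatial graphs are studied in arXiv:2612.40483.

**Length-Based Rigidity** The idea that two realizations with the same generic measurements share their linear dependencies is due to Connelly (2005). Gortler, Theran, and Thurston (2019) used Whitney's theorem to remove the labels from edge lengths, and we follow them in that last step. Their theorem requires generic global rigidity, which fails for triangulated spheres on five or more vertices (Hendrickson 1992). Here the dependencies come from the Schläfli formula, and the cycle space is read from sign symmetries.

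**Fundamental Forms Graphs** The completeness statement of (Anonymous) uses lengths, signed angles and one round of message passing, and it assumes that both clouds have distinct distances. Corollary 0.1 uses unsigned angles and the total edge length. Its genericity assumption is less explicit, but it is imposed on only one of the two clouds.

## Concluding Remarks

For generic genus-0 polyhedra, the dihedral angles determine the face directions without any convexity. For generic genus-0 triangle meshes, their unordered list determines the connectivity and the shape up to similarity.

These are uniqueness theorems. They give no efficient reconstruction algorithm, no explicit equations for $\mathcal N_n$, and no bound on the stability constant. Symmetric molecules may lie in the exceptional set. We have also not shown that a generic closed mesh of positive genus is determined by its angles. There, a dimension count makes $\Omega$ larger than $S$, so Proposition 0.1 has no direct analogue.

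## References

Amenta, N.; and Rojas, C. 2018. Dihedral Rigidity and Deformation. arXiv:1810.01546.

Anonymous. Improving Local Connectivity in Sparse and Rigid Graphs. Manuscript.

arXiv:2612.37511. 2026. A Short Polyhedral Proof of Stoker's Conjecture.

arXiv:2612.40483. Signed Dihedral-Angle Rigidity of Three-Dimensional Graphs.

Cho, Y.; and Kim, S. 2023. Rigidity of Nonconvex Polyhedra with Respect to Edge Lengths and Dihedral Angles. arXiv:2307.14769.

Connelly, R. 2005. Generic Global Rigidity. *Discrete & Computational Geometry*, 33: 549–563.

Gortler, S. J.; Theran, L.; and Thurston, D. P. 2019. Generic Unlabeled Global Rigidity. *Forum of Mathematics, Sigma*, 7: e21.

Hartshorne, R. 1977. *Algebraic Geometry*. Springer.

Hendrickson, B. 1992. Conditions for Unique Graph Realizations. *SIAM Journal on Computing*, 21(1): 65–84.

Izmestiev, I. 2010. The Colin de Verdière Number and Graphs of Polytopes. *Israel Journal of Mathematics*, 178: 427–444.

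Lovász, L. 2001. Steinitz Representations of Polyhedra and the Colin de Verdière Number. *Journal of Combinatorial Theory, Series B*, 82(2): 223–236.

Mazzeo, R.; and Montcouquiol, G. 2011. Infinitesimal Rigidity of Cone-Manifolds and the Stoker Problem for Hyperbolic and Euclidean Polyhedra. *Journal of Differential Geometry*, 87(3): 525–576.

Sekanina, M. 1960. On an Ordering of the Set of Vertices of a Connected Graph. *Publications of the Faculty of Science, University of Brno*, 412: 137–142.

Steinitz, E.; and Rademacher, H. 1934. *Vorlesungen über die Theorie der Polyeder*. Springer.

Stoker, J. J. 1968. Geometrical Problems Concerning Polyhedra in the Large. *Communications on Pure and Applied Mathematics*, 21(2): 119–168.

Wang, J.; and Xie, Z. 2022. On Gromov's Flat Corner Domination Conjecture and Stoker's Conjecture. arXiv:2203.09511.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *International Conference on Learning Representations*.

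Whitney, H. 1932. Congruent Graphs and the Connectivity of Graphs. *American Journal of Mathematics*, 54(1): 150–168.

Winter, M. 2026. A Short Polyhedral Proof of the Infinitesimal Stoker Conjecture. arXiv:2609.14645.
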